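# The Best Fixed Order of Search for a $GI/GI/c$ Queue and Its Waiting Time in Heavy Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that customers who must wait take the first vacant station in one fixed order, and that all servers take their next customer from the first occupied station in a second fixed order. Eschenfeldt, Gross and Pippenger found the variance of the waiting time in the $M/M/1$ queue when the two orders coincide. We show that, for any given times of arrival and of commencement of service, coinciding orders minimize every convex cost of waiting among all pairs of fixed orders. We then extend their asymptotic formula to the $GI/GI/c$ queue, with $c$ fixed and with interarrival and service times having finite variances, not both zero. We obtain the heavy traffic limit of the tail, and the leading term of the moment of every real order $m>1/2$ for which the service time has a finite moment of order $m+1$. For integer $m$, the coefficient is an explicit combination of zeta values. In particular, if the service time has a finite third moment, the variance at load $\lambda$ has order $(1-\lambda)^{-3}$ for every pair of fixed orders, and we find the least and greatest possible coefficients.

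**Keywords:** Queueing theory, service disciplines, convex order, heavy traffic.

**Subject Classification:** 60K25, 90B22

## 1. Introduction

Our subject is the $GI/GI/c$ queue in equilibrium, with $c\ge1$ identical servers that never interrupt a service and never stand idle while a customer waits. Interarrival times are distributed as $A/\lambda$, service times as $cS$, and all of them are independent. Here $A$ and $S$ are positive with mean $1$, so that $\lambda<1$ is the load. We assume throughout that
$$v=\frac{{\rm Var}[A]+{\rm Var}[S]}{2}$$
is finite and positive. Asymptotic formulas concern the limit $\lambda\to1$, with $c$ and the distributions of $A$ and $S$ held fixed. The $M/M/1$ queue has $c=v=1$.

Let $W$ be the time that a customer waits before its service begins. A discipline that ignores service times cannot change the mean of $W$, but it can greatly change the variance. The extremes are first-come-first-served (FCFS; see Kingman [K3]) and last-come-first-served (LCFS; see Tambouratzis [T1] and Vasicek [V]). For the $M/M/1$ queue they give
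$${\rm Var}[W_{\rm FCFS}]\sim\frac1{(1-\lambda)^2},\qquad {\rm Var}[W_{\rm LCFS}]\sim\frac2{(1-\lambda)^3}.\tag{1.1}$$

Eschenfeldt, Gross and Pippenger [E1, E2] introduced the discipline "fixed-order-of-search" (FOS). Customers wait at stations numbered $1,2,\ldots$. An arriving customer who must wait takes the lowest vacant station, and a server that becomes free takes the customer at the lowest occupied one. The main result of [E2] is that, for the $M/M/1$ queue,
$${\rm Var}[W_{\rm FOS}]=\frac{\lambda(6+\lambda+\lambda^2)}{(1-\lambda)^3}-\frac4{1-\lambda}\sum_{i\ge1}\frac{i\lambda^i}{1-\lambda^i}\sim\frac{8-4\zeta(2)}{(1-\lambda)^3}.\tag{1.2}$$
That paper also describes a procedure for computing higher integer moments and their asymptotic expansions.

FOS was proposed as an improvement on LCFS, which is what results if the server takes the highest occupied station. Formula (1.2) leaves open whether some other order would do better still, and whether its coefficient has any meaning beyond the $M/M/1$ queue. We shall settle both questions.

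Number the stations in the order in which customers search them. Let $\prec$ be any linear order on the stations, and let $W_\prec$ be the waiting time when every server takes the occupied station that is first in the order $\prec$. Our first result needs no probability. *Fix a finite sequence of arrivals and commencements of service, together with their times, with all stations vacant at its beginning and end. Then, for every order $\prec$ and every convex function $\phi$,*
$$\sum\phi(W_{\rm FOS})\le\sum\phi(W_\prec),\tag{1.3}$$
*where the sums are over the customers.* It follows that in the $GI/GI/c$ queue, for every $\lambda<1$ and every non-negative convex $\phi$,
$${\rm Ex}[\phi(W_{\rm FOS})]\le{\rm Ex}[\phi(W_\prec)]\le{\rm Ex}[\phi(W_{\rm LCFS})].\tag{1.4}$$
(The second inequality is the known extremal property of LCFS.) Thus (1.2) is the exact minimum of the variance over all fixed orders for the $M/M/1$ queue. We shall see that no other order attains it.

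To state our second result, consider a Brownian motion with drift $1$ and variance $2$ per unit time, started at $0$ and reflected there. Let $\tau_x$ be the time at which it first reaches $x$, and set
$$G(t)=\int_0^\infty\Pr[\tau_x>t]\,\frac{e^x\,dx}{(e^x-1)^2}.\tag{1.5}$$
*In the $GI/GI/c$ queue with $0<v<\infty$, for each fixed $t>0$,*
$$\Pr\left[W_{\rm FOS}>\frac{vt}{(1-\lambda)^2}\right]\sim(1-\lambda)\,G(t),\tag{1.6}$$
*and for each real $m>1/2$ such that ${\rm Ex}[S^{m+1}]<\infty$,*
$${\rm Ex}[W_{\rm FOS}^m]\sim\frac{K_m\,v^m}{(1-\lambda)^{2m-1}},\qquad K_m=m\int_0^\infty t^{m-1}G(t)\,dt<\infty.\tag{1.7}$$
*For integer $m\ge1$,*
$$K_m=(-1)^m\,m!\,[r^m]\sum_{0\le k\le m}\frac{(1+2r)^2(-r)^k}{(1+r)^{m+k+2}}\;a_k\bigl(\psi(1+a_k)+\gamma\bigr).\tag{1.8}$$
Here $a_k=k+(2k+1)r$, $\psi$ is the digamma function, $\gamma$ is Euler's constant, and $[r^m]$ extracts the coefficient of $r^m$. Hence $K_m$ is a rational linear combination of $1,\zeta(2),\ldots,\zeta(m)$. We have $K_1=1$ and
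$$\begin{aligned}
K_2&=8-4\zeta(2)=1.420\ldots,\\
K_3&=123-36\zeta(2)-48\zeta(3)=6.083\ldots,\\
K_4&=2894-480\zeta(2)-1152\zeta(3)-624\zeta(4)=44.29\ldots.
\end{aligned}\tag{1.9}$$

The same proof gives (1.6) and (1.7) for LCFS, with $G$ and $K_m$ replaced by
$$\bar G(t)=\int_t^\infty\frac{e^{-y/4}\,dy}{2\sqrt\pi\,y^{3/2}},\qquad \bar K_m=\frac{4^{m-1}\,\Gamma(m-\frac12)}{\sqrt\pi}.\tag{1.10}$$
(For LCFS in the $M/G/1$ queue, such limits are due to Abate and Whitt [A].) The values to be compared with (1.9) are $2$, $12$ and $120$. Combining the two results, we find that *if ${\rm Ex}[S^3]<\infty$, then*
$$\bigl(8-4\zeta(2)+o(1)\bigr)\frac{v^2}{(1-\lambda)^3}\le{\rm Var}[W_\prec]\le\bigl(2+o(1)\bigr)\frac{v^2}{(1-\lambda)^3},\tag{1.11}$$
*uniformly in $\prec$, and both coefficients are attained.* Even an order chosen with knowledge of $\lambda$ cannot reduce the exponent $3$. For $c=1$ the third moment is necessary, since without it even FCFS has infinite variance (Kiefer and Wolfowitz [K2]). In this generality we obtain leading terms only, not complete expansions.

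The large variance comes from a small fraction of the customers. Although the mean waiting time tends to infinity, we shall show that
$$\Pr[W_\prec>t]\le C/\sqrt t\tag{1.12}$$
for all $t>0$, all $1/2\le\lambda<1$ and all $\prec$, where $C$ depends only on $c$ and the distributions of $A$ and $S$.

Fixed orders of search have appeared in two other settings. A preemptive form of FOS is known in the study of strategic customers as the "priority-slots" regime of Wang and of Haviv and Oz (see Scarsini and Shmaya [S]). The occupied sets that arise from two fixed orders are the vertices of the Preisach graph in the theory of hysteresis (see Ferrari, Mungan and Terzi [F1]), and our observation (2.1) is a form of the known description of those vertices. These works address questions other than the distribution of waiting times.

Section 2 counts the customers who wait throughout a given interval, and proves (1.3). Section 3 proves (1.4) and (1.12), along with estimates needed later. In Section 4 we show that the count has a heavy traffic limit that is the same for all our queues. In Section 5 we identify this limit from the $M/M/1$ analysis in [E1, E2], proving (1.6). Section 6 treats the moments.

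## 2. The Sample Paths

Call the filling of a station an "entry" and the vacating of a station an "exit". Customers who are served on arrival contribute equally to both sides of (1.3), so we may ignore them. Fix a finite sequence of entries and exits that begins and ends with all stations vacant. By "state $k$" we mean the situation after the $k$-th event.

Let $q_k$ be the number of occupied stations in state $k$. For $a\le b$, let
$$d(a,b)=\max_{a\le j\le k\le b}(q_j-q_k)$$
be the greatest fall in this number between states $a$ and $b$. Neither quantity depends on $\prec$. Let $n_\prec(a,b)$ be the number of customers who are waiting in all the states $a,\ldots,b$.

We first observe that
$$\text{if } y<z \text{ and } z\prec y,\text{ then } y \text{ is occupied whenever } z \text{ is.}\tag{2.1}$$
Indeed, both are vacant initially, $z$ can be filled only while $y$ is occupied, and $y$ can be vacated only while $z$ is vacant.

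We next show that, for every order,
$$n_\prec(a,b)\ge q_a-d(a,b).\tag{2.2}$$
Suppose that exactly $p\ge1$ of the customers waiting in state $a$ have left by state $b$. They leave in the order $\prec$ of their stations. Let the last of them leave station $x$ at event $e$, and let $V_k$ be the number of occupied stations $z\preceq x$ in state $k$. Then $V_a=p$ and $V_e=0$. None of the events $a+1,\ldots,e$ vacates a station $y\succ x$. Let $j$ be the last of these events that fills such a station, and take $j=a$ if there is none. Then $q_k-V_k$ is constant for $j\le k\le e$, so that
$$d(a,b)\ge q_j-q_e=V_j.$$

It remains to see that $V_j\ge p$, which is clear if $j=a$. Otherwise, let $y\succ x$ be the station filled at event $j$. It has not been vacated since state $a$, so it was vacant in state $a$. Let $z\preceq x$ be any of the $p$ stations counted by $V_a$. Since $z\prec y$, applying (2.1) to state $a$ shows that $z<y$. Thus $z$ is occupied when $y$ is filled. This gives $V_j\ge p$ and proves (2.2).

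Since $n_\prec(a,b)\ge n_\prec(u,b)$ for $u\le a$, we obtain from (2.2) the lower bound $\max_{u\le a}\bigl(q_u-d(u,b)\bigr)^+$ for $n_\prec(a,b)$. We claim that FOS attains it:
$$n_{\rm FOS}(a,b)=\max_{u\le a}\bigl(q_u-d(u,b)\bigr)^+.\tag{2.3}$$
We may assume that the left-hand side is positive. Among the customers that it counts, let the last to enter do so at event $u\le a$, taking station $x$. Then $n_{\rm FOS}(a,b)=n_{\rm FOS}(u,b)$, and stations $1,\ldots,x$ are all occupied in state $u$.

Let $i$ be the highest station vacated by the events $u+1,\ldots,b$, with $i=0$ if there is none. Since $x$ stays occupied, we have $i<x$. When $i$ is vacated, all lower stations are vacant. The customers of state $u$ who have left by state $b$ are therefore exactly those at stations $1,\ldots,i$, and $n_{\rm FOS}(u,b)=q_u-i$. On the other hand, the number of occupied stations above $i$ never decreases between states $u$ and $b$, so $d(u,b)\le i$. Thus $n_{\rm FOS}(a,b)\le q_u-d(u,b)$, proving (2.3).

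For every order we have $n_\prec(a,b)\le\min_{a\le k\le b}q_k$. Equality holds for LCFS, under which the occupied stations are always $1,\ldots,q_k$. Hence
$$n_{\rm FOS}(a,b)\le n_\prec(a,b)\le n_{\rm LCFS}(a,b)=\min_{a\le k\le b}q_k.\tag{2.4}$$

Now give the events their times. For $s\le t$, let $N_\prec(s,t)$ count the customers who enter at or before time $s$ and exit after time $t$. This equals $n_\prec(a,b)$, where $a$ and $b$ are the numbers of events up to times $s$ and $t$. A customer who waits for time $W$ is counted in $N_\prec(s,s+t)$ for a set of $s$ of measure $(W-t)^+$. Thus
$$\sum(W_\prec-t)^+=\int_{-\infty}^\infty N_\prec(s,s+t)\,ds\qquad(t\ge0).\tag{2.5}$$
By (2.4), this sum is least for FOS and greatest for LCFS. For $t=0$ it is the same for all orders. On any finite set of waiting times, a convex function of $w$ agrees with an affine function plus a non-negative combination of functions $(w-t)^+$. This proves (1.3), together with the corresponding upper bound by LCFS.

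## 3. The Equilibrium Queue

Let $A_n$ and $S_n$, for all integers $n$, be independent copies of $A$ and $S$. Customer $n$ arrives at time $T_n$, where $T_0=0$ and $T_{n+1}-T_n=A_n/\lambda$. Since our disciplines ignore service times, we may assign these times in the order in which services begin: service $n$ begins at time $B_n$ and lasts for time $cS_n$. The $B_n$ are then the same for all disciplines, and $w_n=B_n-T_n$ is the FCFS waiting time of customer $n$. Exits are performed before any simultaneous arrival.

We use the usual equilibrium, obtained by starting the queue empty in the remote past. For $\lambda<1$ it exists, and $w_n$ is a fixed measurable function of the pairs $(A_{n-j},S_{n-j})$, $j\ge1$ (Kiefer and Wolfowitz [K1], Loynes [L]). In particular, $(w_n)$ is finite, stationary and ergodic.

Let $cR_n=\sum_{j<n}(B_j+cS_j-B_n)^+$ be the work remaining at time $B_n$ from earlier services. At most $c$ terms of this sum are non-zero. The work done between $B_n$ and $B_{n+1}$ is $c(R_n+S_n-R_{n+1})$, and it is at most $c(B_{n+1}-B_n)$. Equality holds if $w_{n+1}>0$, for then all servers are busy just before $B_{n+1}$, and no service begins strictly between $B_n$ and $B_{n+1}$. Thus for $k\le n$,
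$$B_n-B_k\ge R_k-R_n+\sum_{k\le j<n}S_j,\quad\text{with equality if } w_{k+1},\ldots,w_n>0.\tag{3.1}$$

Put $\varepsilon=(1-\lambda)/\lambda$, and define a random walk with drift $-\varepsilon$ by $X_0=0$ and $X_{n+1}-X_n=S_n-A_n/\lambda$. If every $w_n$ were positive, (3.1) would give $w_n\le w_0+R_0+X_n\to-\infty$. By ergodicity, therefore, $w_n=0$ for infinitely many $n$ in each direction. These indices cut the customers into finite "blocks", each beginning with a customer who finds the stations vacant and is served at once. By (3.1),
$$w_n=\max_{k\le n}\,(X_n-X_k+R_k-R_n),\tag{3.2}$$
and the maximum is attained at the first customer of the block containing $n$.

We take $W$ to be the waiting time of customer $0$. By stationarity, a non-negative quantity attached to customer $0$ has the same expectation as its average over the block containing $0$. Applying Section 2 to this block proves (1.4).

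If $\prec$ is not the natural order, it differs from it on some set $\{1,\ldots,n\}$. In the $M/M/1$ queue there is a positive probability that the block consists of $n$ entries followed by $n$ exits, all at distinct times. FOS then serves in order of arrival and $\prec$ does not, so the rearrangement inequality makes (1.3) strict for $\phi(w)=w^2$. Thus FOS alone attains the variance (1.2).

From now on we assume $\lambda\ge1/2$, so that $\varepsilon\le1$. Constants such as $C$ may change from line to line, but never depend on $\lambda$ or $\prec$. We write ${\rm Ex}[\xi;E]$ for the expectation of $\xi$ times the indicator of $E$.

Our next task is to bound $R_n$. If the services in a set $J$ all begin within an interval of length $t$, then
$$\sum_{l\in J}\min(S_l,1)\le t+c,\tag{3.3}$$
because their initial portions, of lengths $c\min(S_l,1)$, are performed by $c$ servers within time $t+c$. It follows that $B_n-B_j\ge\sum_{j<l<n}\min(S_l,1)-c$, and hence that
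$$R_n\le Z_n:=c+\sup_{j<n}\Bigl(cS_j-\sum_{j<l<n}\min(S_l,1)\Bigr).$$
The sequence $Z_n$ is stationary and does not involve $\lambda$. Splitting the supremum at the index $-n$ gives
$$\max_{|j|\le n}R_j\le Z_{-n}+c\max_{|j|\le n}S_j.\tag{3.4}$$
With $\delta={\rm Ex}[\min(S,1)]/2$, we also have
$$Z_0\le c+\sup_{i\ge0}\,(cS_{-i-1}-\delta i)^++\sup_{i\ge0}\sum_{1\le l\le i}\bigl(\delta-\min(S_{-l},1)\bigr).$$
The last term is the maximum of a walk with bounded steps and negative drift, so all its moments are finite. Bounding the other supremum by a sum shows that its $m$-th moment is at most ${\rm Ex}[(cS)^m(1+cS/\delta)]$. Thus ${\rm Ex}[Z_0^m]<\infty$ whenever $m\ge1$ and ${\rm Ex}[S^{m+1}]<\infty$.

We can now bound the block containing $0$. For $y\ge0$, let
$$F(y)=\max_{0\le k,l\le y}\sum_{-k\le j<l}(S_j-1)+\max_{0\le k,l\le y}\sum_{-k\le j<l}\frac{1-A_j}{\lambda}+\max_{|j|\le y}R_j,$$
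and let $L=1+\sup\{n\ge0:F(n)\ge\varepsilon n\}$, where $n$ runs over integers. (Last crossing times of this kind were studied by Chow and Lai [C].) We claim that, if $m\ge1$ and ${\rm Ex}[S^{m+1}]<\infty$, then
$$(\varepsilon^2L)^m\ \text{ is uniformly integrable for } 1/2\le\lambda<1.\tag{3.5}$$
The case $m=1$ is always available under our assumptions.

We use the maximal form of an inequality of Fuk and Nagaev [F2]. If $\xi_1,\xi_2,\ldots$ are independent and identically distributed, with mean $0$ and variance at most $\beta$, then for $x,b>0$,
$$\Pr\Bigl[\max_{k\le n}\,(\xi_1+\cdots+\xi_k)\ge x\Bigr]\le n\Pr[\xi_1>b]+\Bigl(\frac{en\beta}{xb}\Bigr)^{x/b}.$$
(To verify this, use ${\rm Ex}[e^{z\min(\xi_1,b)}]\le\exp(\beta(e^{zb}-1)/b^2)$ and the maximal inequality for non-negative supermartingales, with $e^{zb}=1+xb/(n\beta)$.)

By (3.4), $F(y/\varepsilon^2)$ is at most a sum of six terms, four of which are maxima of this kind. If $F(y/\varepsilon^2)\ge y/(2\varepsilon)$, one of the six is at least $x=y/(12\varepsilon)$. Take $b=x/(m+1)$, and note that $(1-A_j)/\lambda\le2$. We obtain constants $\eta,y_0>0$ such that, for $y\ge y_0$,
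$$\Pr\Bigl[F(y/\varepsilon^2)\ge\frac y{2\varepsilon}\Bigr]\le C\Bigl(\frac1{y^{m+1}}+\frac y{\varepsilon^2}\Pr\Bigl[S>\frac{\eta y}\varepsilon\Bigr]+\Pr\Bigl[Z_0>\frac{\eta y}\varepsilon\Bigr]\Bigr).$$
If $F(n)\ge\varepsilon n$, the event on the left occurs for every $y$ between $\varepsilon^2n$ and $2\varepsilon^2n$. Writing $\ell=\varepsilon^2(L-1)$, we conclude that for $z\ge y_0$,
$$\begin{aligned}
{\rm Ex}[\ell^m;\ell\ge z]&\le m\int_z^\infty y^{m-1}\Pr\Bigl[F(y/\varepsilon^2)\ge\frac y{2\varepsilon}\Bigr]dy\\
&\le C\Bigl(\frac1z+\varepsilon^{m-1}{\rm Ex}[S^{m+1};S>\eta z]+\varepsilon^m{\rm Ex}[Z_0^m;Z_0>\eta z]\Bigr).
\end{aligned}$$
This tends to $0$ as $z\to\infty$, uniformly in $\lambda$, proving (3.5).

Let the block containing $0$ be $-k,\ldots,l$, and let $\Lambda=B_l-B_{-k}$ be its duration. By (3.1), $0\le w_l\le F(k+l)-\varepsilon(k+l)$. Using (3.1) again, with $F(L)<\varepsilon L$, we obtain
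$$k+l<L,\qquad w_0\le\varepsilon L,\qquad W\le\Lambda\le2L.\tag{3.6}$$
The total waiting time in a block does not depend on the discipline. Averaging over the block therefore gives
$${\rm Ex}[W]={\rm Ex}[w_0]\le C/\varepsilon,\qquad {\rm Ex}[(W-t)^+]\le{\rm Ex}[W;\Lambda>t]={\rm Ex}[w_0;\Lambda>t].\tag{3.7}$$

We next put the formulas of Section 2 into continuous time. Let $Q(t)=N_\prec(t,t)$ be the number of customers waiting at time $t$. For any function $f$, write $D_f(s,t)=\sup_{s\le a\le b\le t}\bigl(f(a)-f(b)\bigr)$. At most $c$ exits and one entry share an instant, so the values of $q_k$ passed through at an instant are within $c$ of the value of $Q$ there. Thus (2.2), (2.3) and (2.4) yield
$$Q(s)-N_\prec(s,t)\le D_Q(s,t)+2c\tag{3.8}$$
and
$$\Bigl|N_{\rm FOS}(s,t)-\sup_{u\le s}\bigl(Q(u)-D_Q(u,t)\bigr)^+\Bigr|\le3c,\qquad \Bigl|N_{\rm LCFS}(s,t)-\min_{s\le u\le t}Q(u)\Bigr|\le c.\tag{3.9}$$
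Here we apply Section 2 to finitely many consecutive blocks. Earlier values of $u$ contribute nothing to the supremum, because $D_Q(u,t)\ge Q(u)$ whenever $Q$ vanishes somewhere in $[u,t]$.

As in (2.5), $(W-t)^+$ is the measure of the set of $s$ for which customer $0$ is counted in $N_\prec(s,s+t)$. Cutting this set at the arrival times and using stationarity, we find that ${\rm Ex}[(W-t)^+]={\rm Ex}\int_0^{T_1}N_\prec(s,s+t)\,ds$. Let $\sigma=UT_1$, where $U$ is independent of everything else and uniform on $(0,1)$. Let $\Pr^*$ be the probability measure with density $A_0$ relative to $\Pr$. Then
$$\lambda\,{\rm Ex}[(W_\prec-t)^+]={\rm Ex}^*[N_\prec(\sigma,\sigma+t)].\tag{3.10}$$

We close this section by proving (1.12). We may assume $t\ge1$. By (3.8) and (3.10),
$$\lambda t\Pr[W_\prec>t]\le\lambda\,{\rm Ex}[\min(W_\prec,t)]\le{\rm Ex}^*[D_Q(\sigma,\sigma+t)]+2c.\tag{3.11}$$
Let $p$ be the first index with $B_p>\sigma$, and let $\nu$ services begin in $(\sigma,\sigma+t]$. Each $B_n$ is determined by the arrivals and by the $S_j$ with $j<n$. Hence, under $\Pr^*$, the variables $S_p,S_{p+1},\ldots$ are independent copies of $S$, independent of $U$, the arrivals and the earlier services. Moreover, $\nu$ is a stopping time when they are revealed in order. Wald's identity and (3.3) give ${\rm Ex}^*[\nu]\le Ct$. Likewise, the least $\nu'$ with $A_1+\cdots+A_{\nu'}>t$ has ${\rm Ex}^*[\nu']\le Ct$. By Doob's inequality and Wald's identities, each of
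$$M_1=\max_{k\le\nu}\Bigl|\sum_{0\le j<k}(S_{p+j}-1)\Bigr|,\qquad M_2=\Bigl(\sum_{0\le j<\nu}S_{p+j}^2\Bigr)^{1/2},\qquad M_3=\max_{k\le\nu'}\Bigl|\sum_{1\le j\le k}(A_j-1)\Bigr|$$
has second moment at most $Ct$.

Let $\sigma\le a\le b\le\sigma+t$. All but at most $c$ of the services that begin in $(a,b]$ end by time $b$. The sum of the $S_j$ over the services beginning in $(a,b]$ is therefore at most $b-a+cM_2$, and their number is at most $b-a+cM_2+2M_1$. If there are $k$ arrivals in $(a,b]$, then this interval is covered by $k+1$ consecutive interarrival intervals, so $\lambda(b-a)\le k+1+A_0+2M_3$. Subtracting arrivals from commencements of service gives
$$D_Q(\sigma,\sigma+t)\le(1-\lambda)t+2M_1+cM_2+2M_3+A_0+1.$$
Since ${\rm Ex}^*[A_0]={\rm Ex}[A^2]<\infty$, (3.11) yields $\Pr[W_\prec>t]\le C(\varepsilon+t^{-1/2})$. This proves (1.12) for $t\le\varepsilon^{-2}$. For larger $t$ it follows from (3.7) and Markov's inequality.

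## 4. The Heavy Traffic Limit

We shall measure queue lengths in units of $h=v/\varepsilon$ and time in units of $\theta=v/\varepsilon^2$. The symbol $\Rightarrow$ denotes convergence in distribution, with paths compared uniformly on bounded intervals. Let $\xi(t)$ be a two-sided Brownian motion with drift $-1$ and variance $2$ per unit time, and let
$$Y(t)=\xi(t)-\inf_{u\le t}\xi(u).$$
This is the stationary reflected Brownian motion. Its value $Y(0)$ is exponential with mean $1$, and its zeros are unbounded in both directions.

We first show that the scaled queue length converges to $Y$. This is an equilibrium form of classical results (see Iglehart and Whitt [I] and Köllerström [K4]), and it follows quickly from Section 3.

Donsker's theorem gives $X_{\lfloor\theta t\rfloor}/h\Rightarrow\xi(t)$. Fix $b>0$. By (3.4) and the finiteness of ${\rm Ex}[S^2]$, we have $\max_{|n|\le b\theta}R_n/h\to0$ in probability. By (3.5), (3.6) and stationarity, the maximum in (3.2) may be restricted to $k\ge-b'\theta$ for all $n\ge-b\theta$ at once, except on an event whose probability tends to $0$ as $b'\to\infty$, uniformly in $\lambda$. The infimum defining $Y$ may be restricted in the same way. The continuous mapping theorem now gives
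$$w_{\lfloor\theta t\rfloor}/h\Rightarrow Y(t).\tag{4.1}$$

If $B_n\le t<B_{n+1}$, then $Q(t)$ is the number of arrivals in $(T_n,t]$, and
$$w_n\le t-T_n<w_{n+1}+A_n/\lambda.$$
The following estimates hold in probability, uniformly for $|n|\le b\theta$. By (4.1), the continuity of $Y$ and the finiteness of ${\rm Ex}[A^2]$, we have $t-T_n=w_n+o(h)=O(h)$. The functional central limit theorem for the arrival process has a continuous limit, and $h=o(\theta)$, so the number of arrivals in such an interval differs from its length by $o(h)$. Thus $Q(t)=w_n+o(h)$, while $t=n+o(\theta)$ by the law of large numbers. It follows that $Q(\theta t)/h\Rightarrow Y(t)$.

This argument also applies under $\Pr^*$. Only one step of the random walk changes its distribution, and events of uniformly small probability under $\Pr$ have uniformly small probability under $\Pr^*$, since $A_0$ is integrable. As $\sigma/\theta\to0$, we obtain
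$$Q(\sigma+\theta t)/h\Rightarrow Y(t)\quad\text{under }{\Pr}^*.\tag{4.2}$$

For a non-negative function $f$ and $t\ge0$, let
$$\Psi_t(f)=\sup_{u\le0}\bigl(f(u)-D_f(u,t)\bigr)^+.$$
If $f$ has a zero in $[-b,0]$, the supremum may be restricted to $u\ge-b$. The restricted functional is Lipschitz, with constant $3$, in the uniform norm on $[-b,t]$. Now $Y$ has a zero on the negative half-line, and $Q$ has one in $[-2L,0]$ by (3.6), where $L/\theta$ is tight. Thus (3.9) and (4.2) give
$$N_{\rm FOS}(\sigma,\sigma+\theta t)/h\Rightarrow\Psi_t(Y)\quad\text{under }{\Pr}^*.$$

We need the expectations to converge as well. By (3.5) and (3.6), $w_0/h$ is uniformly integrable. Hence (3.7), (3.10) and (4.1) give
$${\rm Ex}^*[Q(\sigma)/h]=\lambda\,{\rm Ex}[w_0/h]\to1={\rm Ex}[Y(0)].$$
The non-negative variables $Q(\sigma)/h$ thus converge in distribution together with their means, so they are uniformly integrable along any sequence $\lambda\to1$. They dominate $N_{\rm FOS}(\sigma,\sigma+\theta t)/h$. By (3.10), for every $t\ge0$,
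$$H_\lambda(t):=\frac{{\rm Ex}[(W_{\rm FOS}-\theta t)^+]}{h}\to H(t):={\rm Ex}[\Psi_t(Y)].\tag{4.3}$$

The function $H$ does not depend on $c$ or on the distributions of $A$ and $S$. It is convex, being a limit of convex functions, and $H(0)=1$. Since $\Psi_t(Y)\le\min_{0\le u\le t}Y(u)$, dominated convergence gives $H(t)\to0$ as $t\to\infty$. All of this holds for LCFS as well, with $\Psi_t(f)$ replaced by $\inf_{0\le u\le t}f(u)$.

## 5. The Generating Functions

We now write $W$ for $W_{\rm FOS}$. We have $H_\lambda(0)-H_\lambda(t)={\rm Ex}[\min(W/\theta,t)]/\varepsilon$, and $H_\lambda(0)$ is bounded. Taking Laplace transforms in (4.3) therefore gives, for $s>0$,
$$\Phi(s):=s^2\int_0^\infty e^{-st}\bigl(1-H(t)\bigr)\,dt=\lim_{\lambda\to1}\frac{{\rm Ex}[1-e^{-sW/\theta}]}{\varepsilon}.\tag{5.1}$$
Since $H$ is the same for all our queues, we may evaluate this limit for the $M/M/1$ queue, where $\theta=\varepsilon^{-2}$.

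We take two facts about that queue from [E1] and [E2]. First, the station $I$ taken by an arriving customer, with $I=0$ for one who does not wait, satisfies $\Pr[I\ge i]=(1-\lambda)\lambda^i/(1-\lambda^i)$ for $i\ge1$. Second, given $I=i$, the waiting time is the passage time from $0$ to $i$ of a walk on the non-negative integers that steps up at rate $1$ and, when positive, steps down at rate $\lambda$. (The walk counts the vacancies among stations $1,\ldots,i$.)

The first fact gives
$$\Pr[I=i]=\frac{(1-\lambda)^2\lambda^i}{(1-\lambda^i)(1-\lambda^{i+1})}\le\frac1{i^2},\tag{5.2}$$
where we have used $1+\lambda+\cdots+\lambda^{i-1}\ge i\lambda^{(i-1)/2}$. In the second, the mean passage time from $k$ to $k+1$ is $1+\lambda+\cdots+\lambda^k$, so that ${\rm Ex}[W\mid I=i]\le i^2$. Conditioning on the first step shows that ${\rm Ex}[e^{-s\varepsilon^2W}\mid I=i]=1/f_i$, where
$$f_{-1}=f_0=1,\qquad f_{k+1}+\lambda f_{k-1}=(1+\lambda+s\varepsilon^2)f_k.$$
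The characteristic roots of this recurrence are $1+\varepsilon r_\pm$, where $r_+>0>r_-$ are the solutions of $r_\pm(r_\pm+\lambda)=s(1+\varepsilon r_\pm)$. Thus
$$f_i=\frac{r_+(1+\varepsilon r_-)^{i+1}-r_-(1+\varepsilon r_+)^{i+1}}{r_+-r_-}.$$

Let $r>0$ be given by $r(1+r)=s$. Then $r_+\to r$ and $r_-\to-1-r$. For $i=\lceil x/\varepsilon\rceil$ with $x>0$ fixed, we obtain
$$f_i\to f(x)=\frac{(1+r)e^{rx}+re^{-(1+r)x}}{1+2r},\qquad \frac{\Pr[I=i]}{\varepsilon^2}\to\frac{e^x}{(e^x-1)^2}.\tag{5.3}$$
With this choice of $i$, the quotient in (5.1) is the integral over $x>0$ of $\varepsilon^{-2}\Pr[I=i](1-1/f_i)$. Since $1-1/f_i\le\min(1,s\varepsilon^2i^2)$, (5.2) bounds the integrand by $\min(x^{-2},s)$. Dominated convergence yields
$$\Phi(s)=\int_0^\infty\Bigl(1-\frac1{f(x)}\Bigr)\frac{e^x\,dx}{(e^x-1)^2}.\tag{5.4}$$

The function $f$ satisfies $f''+f'=sf$, $f(0)=1$ and $f'(0)=0$. Optional stopping then gives $1/f(x)={\rm Ex}[e^{-s\tau_x}]$, a case of a formula of Taylor [T2]. By (1.5) and Fubini's theorem, (5.4) says that $\Phi(s)=s\int_0^\infty e^{-st}G(t)\,dt$. Comparing this with (5.1), we find that $1-H(t)=\int_0^tG(u)\,du$. Since $H$ vanishes at infinity,
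$$H(t)=\int_t^\infty G(u)\,du.\tag{5.5}$$

In particular, the non-increasing function $G$ is finite for $t>0$. It is positive, because $\tau_x\to\infty$ as $x\to\infty$. It is also continuous: on each Brownian path at most one $x$ has $\tau_x=t$, so by Fubini's theorem $G$ has no jump at $t$.

When convex functions converge pointwise, their one-sided derivatives converge wherever the limit is differentiable. The right derivative of $H_\lambda$ is $-\Pr[W>\theta t]/\varepsilon$. Returning to the general queue, we deduce from (4.3) and (5.5) that
$$\Pr[W>\theta t]/\varepsilon\to G(t)\qquad(t>0).\tag{5.6}$$
The functions on the left are monotone and the limit is continuous, so the convergence is locally uniform. Since $\varepsilon\sim1-\lambda$, this proves (1.6).

For LCFS in the $M/M/1$ queue, a customer waits with probability $\lambda$. It then waits for the passage from $0$ to $1$ of the same walk without its barrier, and this passage time has transform $1/(1+\varepsilon r_+)$. The limit in (5.1) is therefore
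$$r=\sqrt{s+\tfrac14}-\tfrac12=\int_0^\infty(1-e^{-sy})\,\frac{e^{-y/4}\,dy}{2\sqrt\pi\,y^{3/2}}.$$
Thus (5.5), (5.6) and (1.6) hold for LCFS with the function $\bar G$ of (1.10).

## 6. The Moments

Formula (1.7) asserts that ${\rm Ex}[W^m]/(\varepsilon\theta^m)\to K_m$. For $m=1$, this is (4.3) and (5.5) at $t=0$.

For $1/2<m<1$, we write
$$\frac{{\rm Ex}[W^m]}{\varepsilon\theta^m}=m\int_0^\infty t^{m-1}\,\frac{\Pr[W>\theta t]}{\varepsilon}\,dt.$$
By (1.12), (3.7) and Markov's inequality, the last quotient is at most $C\min(t^{-1/2},t^{-1})$. The result follows from (5.6) by dominated convergence.

For $m>1$, we write instead
$$\frac{{\rm Ex}[W^m]}{\varepsilon\theta^m}=m(m-1)\int_0^\infty t^{m-2}H_\lambda(t)\,dt.$$
On any interval $[0,z]$ we may pass to the limit by (4.3), since $H_\lambda(t)\le H_\lambda(0)\le C$. For the rest of the integral, (3.6) and (3.7) give
$$(m-1)\int_z^\infty t^{m-2}H_\lambda(t)\,dt\le{\rm Ex}\Bigl[\frac{w_0}h\Bigl(\frac\Lambda\theta\Bigr)^{m-1};\Lambda>\theta z\Bigr]\le2^{m-1}\,{\rm Ex}\Bigl[\Bigl(\frac L\theta\Bigr)^m;2L>\theta z\Bigr].$$
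When ${\rm Ex}[S^{m+1}]<\infty$, (3.5) shows that this tends to $0$ as $z\to\infty$, uniformly in $\lambda$. The limit is therefore finite, and by (5.5) it equals
$$m(m-1)\int_0^\infty t^{m-2}H(t)\,dt=m\int_0^\infty t^{m-1}G(t)\,dt=K_m.$$
This proves (1.7). The same argument applies to LCFS, where the last integral is a gamma integral with the value $\bar K_m$ given in (1.10).

It remains to evaluate $K_m$ for integer $m$. Expanding the reciprocal of $f$ in (5.3) as a geometric series gives
$$\frac1{f(x)}=\sum_{k\ge0}b_k\,e^{-a_kx},\qquad a_k=k+(2k+1)r,\qquad b_k=\frac{(1+2r)(-r)^k}{(1+r)^{k+1}}.$$
Since $f'(0)=0$, we have $\sum_ka_kb_k=0$, and $1-1/f(x)=O(x^2)$ as $x\to0$. Integrating (5.4) by parts, we obtain
$$\begin{aligned}
\Phi(s)&=\int_0^\infty\sum_{k\ge0}a_kb_k\,\frac{e^{-a_kx}-1}{e^x-1}\,dx\\
&=-\sum_{k\ge0}a_kb_k\bigl(\psi(1+a_k)+\gamma\bigr).
\end{aligned}\tag{6.1}$$
Here we have used $\int_0^\infty(1-e^{-ax})\,dx/(e^x-1)=\psi(1+a)+\gamma$. The geometric decay of $b_k$ justifies the termwise integration.

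The series (6.1) converges uniformly for complex $|r|<1/4$, where $|r/(1+r)|<1/3$ and ${\rm Re}(1+a_k)>3/4$. Thus $\Phi$ extends analytically to a neighborhood of $s=0$. Since $\Phi(s)=\int_0^\infty(1-e^{-st})\,(-dG(t))$, monotone convergence gives $K_m=(-1)^{m-1}\Phi^{(m)}(0)$. Substituting $s=r(1+r)$ in Cauchy's formula gives
$$[s^m]\,\Phi=[r^m]\,\frac{(1+2r)\,\Phi}{(1+r)^{m+1}}.$$
The $k$-th term of (6.1) is $O(r^k)$, so only the terms with $k\le m$ contribute. This proves (1.8).

The coefficients in (1.8) can be read off from
$$\psi(1+k+y)+\gamma=\sum_{1\le n\le k}\frac1n+\sum_{j\ge1}(-1)^{j-1}\Bigl(\zeta(j+1)-\sum_{1\le n\le k}\frac1{n^{j+1}}\Bigr)y^j,$$
with $y=(2k+1)r$. Each product $a_kb_k$ is divisible by $r$, so $K_m$ involves only the terms with $j\le m-1$. It is therefore a rational linear combination of $1,\zeta(2),\ldots,\zeta(m)$. The first terms of (6.1) are
$$\begin{aligned}
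\Phi={}&r+\bigl(2\zeta(2)-3\bigr)r^2+\bigl(\tfrac{25}2-2\zeta(2)-8\zeta(3)\bigr)r^3\\
&+\bigl(4\zeta(2)+24\zeta(3)+26\zeta(4)-\tfrac{757}{12}\bigr)r^4+\cdots,
\end{aligned}$$
and substituting $r=s-s^2+2s^3-5s^4+\cdots$ yields (1.9).

Finally, ${\rm Ex}[W_\prec]^2$ does not depend on $\prec$, and it is $O\bigl((1-\lambda)^{-2}\bigr)$ by (3.7). Taking $\phi(w)=w^2$ in (1.4), with $K_2=8-4\zeta(2)$ and $\bar K_2=2$, we obtain (1.11).
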